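# Haplotype Assembly from a Linear Number of Reads: A Sharp Threshold for Mostly Short Inserts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact assembly of a haplotype with $n$ SNPs from noisy paired-end reads takes order $n\ln n$ reads. This paper asks how long the inserts must be if only $O(n)$ reads are available and the whole chromosome is to be phased with a small fraction of errors. Fix an error rate $0<p<1/2$ and a coverage $d>(1-2p)^{-4}$. We consider libraries in which no single insert size has positive limiting frequency, and all but a vanishing fraction of the inserts have size $o(\ln n)$. For this class, the number of reads that must span a typical point is $(1+o(1))(\ln n)/H$, where $H$ is an explicit Hellinger functional of the belief propagation fixed point. Below this threshold, every algorithm errs on asymptotically half of the SNPs, for every library in the class. Above it, a library with two components and an $n^{1+o(1)}$-time algorithm come arbitrarily close to the least error rate that the coverage allows. Without the assumption that most inserts are short, we prove a lower bound whose constant matches in the limits of high coverage and of high noise.

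## I. Introduction

A diploid genome holds two copies of each chromosome. The copies differ at isolated sites, called single nucleotide polymorphisms (SNPs), and the sequence of variants along one copy is its haplotype. A paired-end read reports the variants at two sites of one copy, without saying which copy. It therefore gives a noisy measurement of the relative phase of the two sites. The distance between the sites is the insert size, and its distribution is set when the sequencing library is prepared. Mixing insert sizes lengthens the phased blocks [6], and libraries with some very long inserts have phased whole chromosomes at moderate coverage [7].

Si, Vikalo and Vishwanath [1] posed haplotype assembly as a decoding problem. For reads placed on uniformly random pairs of sites, they gave a lower bound of $\Omega(n)$ reads and an upper bound of $O(n\ln n)$. They drew attention to the logarithmic gap, and to the fact that real inserts are limited in size. For exact recovery, the logarithm is now known to be necessary. This has been studied for uniform sampling [2], bounded inserts [3], rings and lines [4], and general graphs [5], with sharp constants in [3], [4]. Chen, Kamath, Suh and Tse [4] also observe that approximate recovery needs only $O(n)$ reads with a large constant; their analysis assumes an insert range of order at least $\log^3 n$.

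In this paper we keep the coverage constant and find the price in insert size. Two kinds of error arise. Isolated errors affect a constant fraction of the sites, and this fraction is governed by reconstruction on trees [8]–[10]. A switch error reverses everything beyond some point, and can spoil the whole estimate. We show that each long read spanning a point contributes exactly

$$H=1-\mathbb E\sqrt{1-(1-2p)^4M^2M'^2}$$

to the exponent that protects against a switch there. Here $M$ and $M'$ are independent posterior means on a Poisson tree. They describe how well the two ends of the read can be tied to their own neighbourhoods. Setting $|M|=|M'|=1$ gives the constant of [3], [4]; at finite coverage $H$ is strictly smaller. The threshold is sharp over libraries that are spread out and have mostly short inserts, as defined in Section II.

The closest earlier results concern error-free data. For percolation on the line with connection probabilities $\beta/s^2$, the condition $\beta\vartheta^2\ge1$ on the density $\vartheta$ of the infinite cluster is necessary [15], and every $\beta>1$ suffices if the short edges are strong enough [14], [16], [17]. At $p=0$, our formula for $H$ is the squared survival probability of the tree. For noisy data, percolation gives upper bounds on information [12], [13]. Long-range recovery has been proved on grids of dimension at least two [11] and for certain Gaussian power-law chains [18]. To our knowledge, the sharp constant for noisy reads at constant coverage is new.

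Section II sets up the model. Section III states the threshold and proves the necessary and the sufficient condition. Section IV treats libraries with many long inserts, and Section V concludes.

## II. Problem Formulation

The haplotype $\boldsymbol h=(h_1,\dots,h_n)$ is uniform on $\{+1,-1\}^n$. We call $h_u$ the label of site $u$. A *library* is a summable function $J:\{1,2,\dots\}\to[0,\infty)$. Each pair of sites $u<v$ receives an independent Poisson number of reads with mean $J(v-u)$.

A read comes from $\boldsymbol h$ or $-\boldsymbol h$ with equal probability, and each of its two entries is flipped independently with probability $p\in(0,1/2)$. The product of the entries is a sufficient statistic. For a read $e=uv$ it equals

$$y_e=h_uh_v\xi_e,\qquad \mathbb E\xi_e=\theta:=(1-2p)^2,$$

with independent signs $\xi_e$. The reads form a multigraph $G$. The *coverage* is $2\sum_sJ(s)$, so coverage $d$ means at most $dn/2$ reads on average. Define

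$$T(x)=\sum_{s>x}J(s),\qquad \Lambda(L)=\sum_s\min(s,L)J(s).$$

We call $\Lambda(n)$ the *physical coverage*. When all inserts are much shorter than $n$, it is the mean number of reads spanning a typical point, and it equals $d/2$ times the mean insert size.

A sequence of libraries $J_n$ is *spread out* if $\max_sJ_n(s)\to0$. It has *mostly short inserts* if $T_n(r_n)\to0$ for some $r_n=o(\ln n)$.

The *distortion* is the least expected fraction of wrong sites, up to a global sign:

$$D_n=\min_{\hat{\boldsymbol h}}\ \frac12\Big(1-\frac1n\,\mathbb E\Big|\sum_u\hat h_uh_u\Big|\Big).$$

The estimator knows $J$ and $p$. Random guessing gives $1/2-o(1)$.

Our constants come from the same measurement model on a Galton–Watson tree with Poisson$(d)$ offspring and root $o$. Let $M_\ell$ be the conditional mean of $h_o$ given the tree, all edge measurements, and all labels at depth at least $\ell$. This reverse martingale converges in $L^2$ to a limit $M$. Let $M'$ be an independent copy of $M$, let $\nu$ be the law of $h_oM$, and put

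$$q=\mathbb EM^2,\qquad D^*=\frac{1-\mathbb E|M|}2,\qquad H=1-\mathbb E\sqrt{1-\theta^2M^2M'^2}.\tag{1}$$

If $d\theta^2\le1$, then $M=0$ [8]. From now on we assume $d\theta^2>1$. We need two facts about the tree.

First, reveal each label at depth $j$ with probability $\alpha$. Let $S$ be the sum of the revealed labels, each multiplied by the measurements on its path to $o$. Then

$$\mathbb E h_oS=\alpha(d\theta)^j,\qquad \mathbb ES^2=\alpha d^j+\alpha^2\sum_{i=0}^{j-1}d^i(d\theta)^{2(j-i)}.$$

By Cauchy–Schwarz, the resulting posterior mean of $h_o$ has second moment at least

$$\Big(\frac1{\alpha(d\theta^2)^j}+\frac{d\theta^2}{d\theta^2-1}\Big)^{-1}.\tag{2}$$

In particular, $q\ge1-1/(d\theta^2)$ and $H\ge\theta^2q^2/2>0$.

Second, Yu and Polyanskiy [10, Theorem 1] prove that the belief propagation recursion has at most one nontrivial symmetric fixed point, and converges weakly to it from every nontrivial symmetric initial law. Thus, if the labels at depth $\ell$ are seen through a fixed binary symmetric channel of positive capacity, the law of $h_o$ times its posterior mean still tends to $\nu$. Uniqueness also shows that $\nu$ is weakly continuous in $d$: every limit point is a fixed point, and is nontrivial by (2).

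We transfer these quantities to a read graph as follows. Fix a radius $\ell$ and a degree bound $d_0$. A site $u$ is *regular* if the sites within graph distance $\ell$ of it induce a tree and all have degree at most $d_0$. These sites form the *ball* of $u$, and those at distance less than $\ell$ form its *interior*. Let $m_u$ be the conditional mean of $h_u$ given the reads in the ball and the labels at distance $\ell$. An irregular site has ball $\{u\}$, empty interior, and $m_u=h_u$. In both cases $h_um_u$ depends only on the graph and on the noise in the ball.

**Lemma 1.**

*(a) Each ball meets at most $\chi=\chi(\ell,d_0)$ balls, itself included. For sites with disjoint balls, given all reads and all labels outside their interiors, the $h_u$ are independent with means $m_u$.*

*(b) For every $\epsilon>0$ there are $\ell,d_0$ and $\delta>0$ with the following property. Suppose the pairs have independent Poisson multiplicities, with means at most $\delta$ that sum to at most $d+\delta$ at each site. Then any two distinct sites $u,v$ have disjoint balls with probability at least $1-\epsilon$, and*

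$$\mathbb E|m_u|\le\mathbb E|M|+\epsilon,\qquad \mathbb Em_u^2m_v^2\le q^2+\epsilon,\qquad 1-\mathbb E\sqrt{1-\theta^2m_u^2m_v^2}\le H+\epsilon .$$

*Proof.* A ball has at most $1+d_0+\dots+d_0^\ell$ sites, and a site lies in at most that many balls. The rest of (a) is the Markov property of the posterior.

For (b), choose $\ell$ so that $M_\ell$ is close to $M$, and explore the neighbourhoods of $u$ and $v$ to depth $\ell+1$. The probability of reaching some site twice is $O(\delta)$. The probability of meeting a degree above $d_0$ is small for large $d_0$. So, outside an event of small probability, the two balls can be coupled with subtrees of two independent Poisson$(d)$ trees. The posterior mean on such a subtree is a conditional expectation of $M_\ell$. The three functions in the statement are Lipschitz and convex in each argument, so Jensen's inequality applies. ∎

## III. Libraries with Mostly Short Inserts

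**Theorem 2.** *Fix $p\in(0,1/2)$ and $d$ with $d\theta^2>1$. Consider spread-out sequences of libraries whose coverage tends to $d$.*

1. *Every such sequence has $\liminf D_n\ge D^*$.*
2. *If the sequence has mostly short inserts and $\limsup\Lambda_n(n)/\ln n<1/H$, then $D_n\to1/2$.*
3. *For every $\Gamma>1/H$ there is such a sequence, with mostly short inserts and $\Lambda_n(n)\sim\Gamma\ln n$, for which $D_n\to D^*$. For each $\epsilon>0$, distortion $D^*+\epsilon$ is attained for large $n$ in expected time $n^{1+o(1)}$.*

Part 1 is immediate from Lemma 1. Given the reads, $\sum_u\hat h_u(h_u-m_u)$ has second moment at most $4\chi n$. Hence $\mathbb E|\sum_u\hat h_uh_u|\le n(\mathbb E|M|+\epsilon)+2\sqrt{\chi n}$.

Parts 2 and 3 follow from two more general results, which compare $H\Lambda(L)$ with $\ln L$ at every scale.

**Theorem 3.** *For every $\gamma>H$ there is $\delta>0$ with the following property. Let $J_n$ have coverage at most $d+\delta$, with $\max_s J_n(s)\le\delta$ and $T_n(r_n)\le\delta$ for some integers $r_n\ge1$. Suppose there are integers $L_n\le n$ with*

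$$r_n=o(\ln L_n),\qquad \gamma\Lambda_n(L_n)\le\ln L_n .$$

*Then $D_n\to1/2$.*

**Theorem 4.** *For every $\gamma\in(0,H)$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let*

$$J(s)=\frac d{2r}\mathbf 1_{\{s\le r\}}+J_1(s),\tag{3}$$

*where $r$ is an integer with $1/\delta\le r\le\delta n$, and $J_1$ is nonincreasing with $\sum_sJ_1(s)\le\delta$. Let $\Lambda_1$ be the function $\Lambda$ for $J_1$. Suppose that for all real $L\in[1,n]$,*

$$\gamma\Lambda_1(L)\ge\ln L-\delta r,\qquad \Lambda_1(L)\le e^{\delta(r+\ln L)}.\tag{4}$$

*Then $D_n\le D^*+\epsilon$.*

Part 2 of Theorem 2 is Theorem 3 with $L_n=n$. The next two subsections prove Theorems 3 and 4, and the second ends with part 3.

### A. Necessary Condition for Recovery

The *cut* $t$ separates the sites $u\le t$ from the sites $u>t$. To *switch* at $t$ is to negate all labels on its right, leaving the reads unchanged. We will reweight the model so that switching at two distant cuts becomes an exact symmetry. We then show that the reweighting is mild enough to transfer this symmetry to the original model.

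Fix $H<\gamma_1<\gamma_2<\gamma$ and $\epsilon=\min\{1/4,(\gamma_1-H)/5\}$. Take $\ell,d_0,\delta$ from Lemma 1, and decrease $\delta$ so that $2\chi\delta\le\epsilon$. Constants $C$ do not depend on $n$. Write $\lambda=\ln L_n$, so that $\lambda\to\infty$ and $T(x)\le C\lambda/x$ for $x\le L_n$.

By the pigeonhole principle, there is $1\le i\le\sqrt\lambda$ such that $R=\lceil\lambda\rceil^{3i}$ and $R'=\lceil\lambda\rceil^{3i+3}$ satisfy

$$\sum_{R<s\le R'}sJ(s)\le C\sqrt\lambda,\qquad R'=e^{o(\lambda)}.\tag{5}$$

Reads of length at most $R$ are *near*, and those with length in $(R,R']$ are *intermediate*. Put $\Lambda_{\rm near}=\sum_{s\le R}sJ(s)$. All cuts used below lie far from the ends of the chromosome.

#### 1) One cut

Let $V_t=(t-(\ell+1)R,\ t+(\ell+1)R]$. Consider the near reads touching $V_t$, together with the labels outside $V_t$. Let $\mathcal L_t$ be the probability of these data after a switch at $t$, divided by their probability before it.

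**Lemma 5.** $\mathbb E\min(1,\mathcal L_t)\ge\exp(-\gamma_1\Lambda_{\rm near}-Cr_n)$.

*Proof.* The left side is one minus the total variation distance between the original and the switched law. It can only decrease when more labels are revealed.

Let $G^\circ$ be the graph of near reads that do not cross $t$, and take balls in $G^\circ$. The crossing near reads form an independent Poisson process of total mean $\Lambda_{\rm near}$. Call a crossing pair $uv$ *eligible* if $u\le t-r_n$ and $v>t+r_n$. The other crossing pairs have total mean at most $(d+1)r_n$. The eligible pairs at any one site have total mean at most $T(r_n)\le\delta$.

Suppose that all crossing reads are eligible and that their endpoints have disjoint balls. Reveal all labels except those in the interiors of these balls. The likelihood is proportional to the sum of $\prod_e(1+\theta y_eh_uh_v)$ over the hidden labels, and this sum factorizes. A crossing read contributes $1+\theta y_em_um_v$. The switch negates $m_v$ and leaves the factors not involving crossing reads unchanged. So the likelihood ratio is the product, over crossing reads, of

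$$\mathcal L_e=\frac{1-\theta y_em_um_v}{1+\theta y_em_um_v}.\tag{6}$$

Given the graph, the $\mathcal L_e$ are independent. Given also $m_u$ and $m_v$, the sign $y_e$ has mean $\theta m_um_v$. Therefore

$$b_e:=\mathbb E\big[\sqrt{\mathcal L_e}\mid G\big]=\mathbb E\Big[\sqrt{1-\theta^2m_u^2m_v^2}\ \Big|\ G^\circ\Big].$$

Under the law reweighted by $\sqrt{\mathcal L_e}/b_e$, the variable $\ln\mathcal L_e$ is bounded and symmetric about zero. Now use $\min(1,x)=\sqrt x\,e^{-|\ln x|/2}$ and Jensen's inequality. With $N$ crossing reads,

$$\mathbb E\Big[\min\Big(1,\prod_e\mathcal L_e\Big)\Bigm|G\Big]\ge e^{-C\sqrt N}\prod_eb_e\ge C^{-1}\prod_e(e^{-\epsilon}b_e).\tag{7}$$

For an eligible pair $e=uv$, put $x_e=J(v-u)e^{-\epsilon}b_e$. Averaging (7) over the crossing reads gives at least $C^{-1}e^{-\Lambda_{\rm near}}Z$. Here $Z$ is the sum of $\prod_ex_e$ over all sets of eligible pairs whose endpoints have disjoint balls.

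Each pair conflicts with pairs of total weight at most $2\chi\delta\le\epsilon$. Introduce the pairs into $Z$ one at a time. In the probability distribution on sets given by the current sum, a pair $e'$ is present with probability at most $x_{e'}$. Introducing $e$ therefore multiplies the sum by at least $1+(1-\epsilon)x_e$. Hence $\ln Z\ge(1-2\epsilon)\sum_ex_e$.

Finally, average over $G^\circ$ using Jensen's inequality and $\mathbb Eb_e\ge1-H-\epsilon$. The result is at least $\exp(-(H+4\epsilon)\Lambda_{\rm near}-Cr_n)$. ∎

#### 2) Many cuts

Nearby cuts share long reads, so they are not independent trials. We first choose scales at which this dependence can be controlled.

Let $\Phi(L)=\ln L-\gamma_2\Lambda(L)$ and $3c=1-\gamma_2/\gamma$. Then $\Phi(1)\le0$ and $\Phi(L_n)\ge3c\lambda$. Moreover, $\Phi$ increases no faster than $\ln L$. For each even integer $k\in[c\lambda,2c\lambda]$, call the first integer $L$ with $\Phi(L)\ge k$ a *record scale*. There are $\Omega(\lambda)$ record scales, and consecutive ones have ratio at least $e$. Each satisfies $e^{c\lambda}\le L=o(n)$ and

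$$\gamma_2\Lambda(L)\le\ln L,\qquad \gamma_2\big(\Lambda(L)-\Lambda(z)\big)\le\ln(L/z)\quad(z=1,\dots,L).\tag{8}$$

Taking $z=\lfloor L/2\rfloor$ gives $LT(L)\le C$.

Fix a record scale $L$. Reads with length in $(R',L]$ are *far*. Put $\Lambda_{\rm far}=\sum_{R'<s\le L}sJ(s)$. For a far read, define $\mathcal L_e$ by (6), with balls taken in the graph of all near reads. Its law does not depend on the position of $e$, and

$$\tilde H:=1-\mathbb E\sqrt{\mathcal L_e}\le H+\epsilon .$$

Let $f_t=\min(1,\mathcal L_t)$ if no intermediate read crosses $t$ or touches $V_t$, and let $f_t=0$ otherwise. The mean number of such intermediate reads is $O(\sqrt\lambda)$ by (5). So Lemma 5 gives

$$\varphi:=\mathbb Ef_t\ge\exp(-\gamma_1\Lambda_{\rm near}-o(\lambda)).\tag{9}$$

Put $\varrho=(2\ell+4)R$. A cut $t$ is *admissible* if:

- (i) no far read has an endpoint within $\varrho$ of $t$;
- (ii) no endpoint of a far read crossing $t$ is within $\varrho$ of an endpoint of another far read;
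- (iii) no intermediate read touches the interior of the ball of an endpoint of a far read crossing $t$.

Let $\mathcal T$ be a grid of cuts with spacing $3R'$ that fills an interval of length $L$. Define

$$w_t=\mathbf 1_{\{t\text{ admissible}\}}\ \frac{f_t}{\varphi}\ e^{\tilde H\Lambda_{\rm far}}\prod_{e\text{ far, crossing }t}\sqrt{\mathcal L_e},\qquad W=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}w_t .$$

**Lemma 6.** *There are $a,c_0>0$ and $C$ such that, for large $n$ and every record scale, $\mathbb EW^{1+a}\le C$ and $\Pr\{W\ge1/2\}\ge c_0$.*

*Proof.* We use the size-biasing method for branching random walks [19].

*Independent weights.* Condition on the positions of the far reads. Consider the $f_t$ for cuts satisfying (i), and the $\mathcal L_e$ for reads whose endpoints are more than $\varrho$ from all other far endpoints. These variables depend on disjoint sets of reads. They are therefore independent, with laws that do not depend on the positions. Replace all the remaining $f_t$ and $\mathcal L_e$ by independent copies.

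After this replacement, the far reads form a Poisson process with i.i.d. marks $\mathcal L_e$, and the $f_t$ are i.i.d. and independent of it. Let $w_t^0$ and $W^0$ be the corresponding weights, without the admissibility indicator. Then $\mathbb Ew_t^0=1$ and $w_t=w_t^0\mathbf 1_{\{t\text{ admissible}\}}$.

*The mean.* Let $Q_t$ be the law reweighted by $w_t^0$. Under $Q_t$ the far reads are Poisson with intensity at most $J$. So are the intermediate reads, given everything else. Thus (i) or (ii) fails with probability at most $C\lambda RT(R')\le C/\lambda$. Balls have bounded size, so (iii) fails with probability at most $C\lambda T(R)\le C/\lambda$. It follows that $\mathbb EW\to1$.

*The higher moment.* The symmetry used in (7) gives $\mathbb E\mathcal L_e^{(1+a)/2}\le1-\tilde H+C_1a^2$ for $0<a<1$, where $C_1$ depends only on $\theta$. Fix $a$ with $H+\epsilon+C_1a\le\gamma_1$.

Fix $t\in\mathcal T$. For $t'\in\mathcal T$, let $\Lambda_{t'}$ be the mean number of far reads crossing both $t$ and $t'$, and put

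$$X_{t'}=e^{\tilde H\Lambda_{t'}}\prod_{e\text{ far, crossing }t\text{ and }t'}\sqrt{\mathcal L_e}.$$

We have $\Lambda_{t'}\le\Lambda(L)-\Lambda(|t-t'|)$. The Poisson product formula gives

$$\mathbb EX_{t'}^{1+a}\le\exp(a\gamma_1\Lambda_{t'}).\tag{10}$$

Given $f_t$ and the marked far reads crossing $t$, the conditional mean of $w^0_{t'}$ is $X_{t'}$ for $t'\ne t$. This also holds under $Q_t$. By concavity of $x^a$,

$$\mathbb E_{Q_t}(W^0)^a\le\mathbb E_{Q_t}\Big(\frac{X_t}{\varphi|\mathcal T|}+\frac1{|\mathcal T|}\sum_{t'\ne t}X_{t'}\Big)^a.\tag{11}$$

Group the cuts on each side of $t$ according to $z\le|t'-t|<2z$, for $z=3R',6R',12R',\dots$. A group contains at most a fraction $Cz/L$ of $\mathcal T$. Let $t''$ be its cut nearest to $t$, and let $X^*$ be the maximum of $X_{t'}$ over the group.

As $t'$ approaches $t$ from one side, $X_{t'}$ is a martingale. The density of $Q_t$ on the reads crossing both $t$ and $t''$ is $X_{t''}$. Doob's inequality, (10) and (8) therefore give

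$$\mathbb E_{Q_t}(X^*)^a\le\mathbb E(X^*)^{1+a}\le C\,\mathbb EX_{t''}^{1+a}\le C(L/z)^{a\gamma_1/\gamma_2}.$$

Since $x^a$ is subadditive, the groups contribute at most $C\sum_z(z/L)^{a(1-\gamma_1/\gamma_2)}\le C$ to (11). By (8)–(10), the remaining term contributes at most

$$\exp\big(a[\gamma_1\Lambda(L)-\ln L+o(\lambda)]\big)\le1 .$$

The moment $\mathbb E(W^0)^{1+a}$ is the average over $t$ of the left side of (11), so it is bounded. Finally, $W\le W^0$ and $\mathbb EW\to1$, so Hölder's inequality bounds $\Pr\{W\ge1/2\}$ from below. ∎

#### 3) From cuts to distortion

Fix an estimator and an integer $K$. For a record scale $L$, put $N=10KL$ and

$$A(x)=\frac1N\sum_{x<u\le x+N}\hat h_uh_u,$$

where terms outside $[1,n]$ are zero.

We first find a scale at which neighbouring averages agree. The map from $(\hat h_uh_u)_u$ to $(A(x)-A(x+2N))_x$ has a Fourier multiplier of modulus at most $C\min(N|\omega|,1/(N|\omega|))$ on $[-\pi,\pi]$. The squares of these bounds have a bounded sum over the geometrically growing record scales. By Parseval's identity, some record scale satisfies

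$$\sum_x\mathbb E\big(A(x)-A(x+2N)\big)^2\le Cn/\lambda .$$

Use this scale. For all but $o(n)$ values of $x\in[1,n]$, the region $(x,x+4N]$ lies in $[1,n]$ and the corresponding summand is at most $\lambda^{-1/2}$. Fix such an $x$ for each $n$. Divide the region into four blocks of length $N$, and let $A_1=A(x)$ and $A_3=A(x+2N)$. Then $A_1-A_3\to0$ in probability.

Divide the second and the fourth block into $K$ pieces of length $10L$ each. Build a copy of $W$ in the middle of every piece. These copies depend on disjoint sets of reads, so they are independent. Let $W_2$ and $W_4$ be their sums over the two blocks.

Let $P'$ be the model in which the reads longer than $L$ that touch the region have independent fair signs. Their number is Poisson with mean at most $8NT(L)\le CK$. Each changes the likelihood by a factor bounded above and below. Hence a sequence of events has vanishing probability under $P'$ if and only if it does under the true law. The law of $(W_2,W_4)$ is the same in both models.

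Take grid cuts $t$ and $t'$ in the second and the fourth block, and a graph on which $w_tw_{t'}\ne0$. Hide the labels in $V_t$, in $V_{t'}$, and in the interiors of the balls at the endpoints of far reads crossing $t$ or $t'$. All hidden sites lie in the second and the fourth block.

Now negate the revealed labels in $(t,t']$. By admissibility, this multiplies the $P'$-probability of the reads and revealed labels by $\mathcal L_t\mathcal L_{t'}\prod_e\mathcal L_e$, where $e$ runs over the crossing far reads. It also replaces each of these ratios by its reciprocal. Both $g(x)=\min(1,x)$ and $g(x)=\sqrt x$ satisfy $g(x)=xg(1/x)$. So the measure $w_tw_{t'}P'$ is invariant under the operation.

The operation fixes $A_1$ and negates $A_3$. Summing over $t$ and $t'$ gives, for every $\eta>0$,

$$\mathbb E'\big[W_2W_4\mathbf 1_{\{|A_1+A_3|>\eta\}}\big]=\mathbb E'\big[W_2W_4\mathbf 1_{\{|A_1-A_3|>\eta\}}\big].$$

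The right side tends to zero, because $W_2W_4$ has a bounded moment of order $1+a$. So the event $\{|A_1+A_3|>\eta,\ W_2W_4\ge1/4\}$ has vanishing probability under $P'$, and hence under the true law.

By Lemma 6, $\Pr\{W_2W_4<1/4\}\le2(1-c_0)^K$. Therefore $\limsup\mathbb E|A_1|\le2(1-c_0)^K$, uniformly over the chosen values of $x$. Since $\sum_u\hat h_uh_u=\sum_xA(x)$ and $N=o(n)$, the same bound holds for $\limsup n^{-1}\mathbb E|\sum_u\hat h_uh_u|$. Letting $K\to\infty$ proves Theorem 3. ∎

### B. Sufficient Condition for Recovery

The algorithm first estimates short stretches of the haplotype, each up to an unknown sign. It then joins them at increasing scales. Joining overlapping windows is used in [4] and, for percolation, in [17]. Here each window also reports a confidence. This allows the evidence from different insert sizes to add in the exponent.

By independent random marking, we may assign each read to one of the two terms in (3). We call the reads of the first term *short*. Fix a small $\epsilon_1\in(0,1/4)$. In this subsection, $C$ depends only on $\theta$.

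#### 1) Local estimates

Divide the sites into *cells* of length $r'=\lfloor r/2\rfloor$. Write $I^+$ for the cell following $I$.

**Lemma 7.** *There are $\kappa>0$ and an integer $A$, depending on $d,p,\epsilon_1$, such that the following holds for large $r$. For each cell $I$ at least $A$ cells from the ends, one can compute from the short reads, in expected time $e^{O(r)}$, numbers $\mu_u\in[-1,1]$ for $u\in I$ and a sign $\hat g_I$. There are also an unobserved sign $g_I$ and an unobserved event that $I$ is defective, with these properties.*

1. *All of these depend only on the labels and marked short reads within $A$ cells of $I$.*
2. *A cell is defective with probability at most $e^{-\kappa r}$.*
3. *If $I$ is not defective, the empirical law of $(g_Ih_u\mu_u)_{u\in I}$ is within Wasserstein distance $\epsilon_1$ of $\nu$.*
4. *If neither $I$ nor $I^+$ is defective, then $\hat g_I=g_Ig_{I^+}$.*

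The proof is in the Appendix. We ignore the cells near the two ends, and put $L_0=Ar'$.

#### 2) Joining windows

For a multiple $L$ of $L_0$, divide the cells into blocks of $L$ sites. A *window* is a pair of consecutive blocks. An *$(L,\rho,b)$-scheme* outputs, for each window, a sign $\sigma_I$ for each of its cells and a confidence $\pi\ge0$. The outputs may depend only on reads within $L_0$ of the window.

The window is *good* if there is a sign $g$ such that, in each of its two blocks, at most a fraction $\rho$ of the cells are defective or have $\sigma_I\ne gg_I$. Otherwise it is *bad*. We require

$$\mathbb Ee^{-\pi/2}\le b,\qquad \mathbb E\big[e^{\pi/2}\mathbf 1_{\rm bad}\big]\le b.\tag{12}$$

In particular, a window is bad with probability at most $b$. Multiplying the signs $\hat g_I$ along a window, and reporting $\pi=\kappa r$, gives an $(L_0,0,e^{-\kappa r/3})$-scheme for large $r$.

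Since $J_1$ is nonincreasing,

$$J_1(s)=\sum_{R\ge1}\big(J_1(R)-J_1(R+1)\big)\mathbf 1_{\{s\le R\}}.$$

Random marking thus gives each read of $J_1$ a *type* $R$. Reads of different types are independent given $\boldsymbol h$.

**Lemma 8.** *Suppose we have an $(L,\rho,b)$-scheme with $\rho\le\epsilon_1$, and integers $K\ge k\ge1$. Take a set of unused types in $[L/\epsilon_1,kL]$. Let $J'$ be their total intensity, and put $\tau=\sum_sJ'(s)$ and $\Delta=\sum_ssJ'(s)$. If $B:=CKbe^{CL\tau}\le1$, then these types yield a $(KL,\rho+4k/K,b')$-scheme with*

$$b'=Be^{-(H-C\epsilon_1)\Delta}+5B^{k/10}.$$

*Proof.* A new window contains $2K$ old blocks. Its old window $i$ consists of blocks $i$ and $i+1$, and has confidence $\pi_i$. The algorithm is as follows.

1. Orient the old windows in turn, so that consecutive ones agree on a majority of their shared cells. Let $\sigma^\circ$ be the resulting signs, taking block $i$ from window $i$ and the last block from the last window.

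2. Put $\tilde\pi_i=\min(\pi_i,\pi_{i+1})$, with $\tilde\pi_{2K-1}=\pi_{2K-1}$. Call a set of indices *separated* if any two of its elements differ by at least $5$. For $x\in\{\pm1\}^{2K}$, let $\partial x=\{i:x_i\ne x_{i+1}\}$. Let $\operatorname{pen}(x)$ be the largest sum of $\tilde\pi_i$ over a separated subset of $\partial x$.

3. Thin the new reads in the window so that each pair of sites in blocks $i\ne i'$ has intensity $J'((|i-i'|+1)L)$. Discard the reads within a block.

4. For a site $u$ in cell $I$ of block $i$, put $\mu_u^x=x_i\sigma_I^\circ\mu_u$. Find a maximizer $\hat x$ of
$$S(x)=\sum_{e=uv}\ln(1+\theta y_e\mu_u^x\mu_v^x)-\operatorname{pen}(x),$$
where the sum is over the retained new reads. Output the signs $\hat x_i\sigma^\circ_I$.

5. Let $\operatorname{dist}$ be Hamming distance up to a global sign. Output as $\pi'$ the smaller of $(k/5)\ln(1/B)$ and
$$S(\hat x)-\max\{S(x):\operatorname{dist}(x,\hat x)\ge2k\}.$$

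Call $i$ *suspect* if old window $i$ or $i+1$ is bad, and let $Z$ be the number of suspect indices. If block $i$ is taken from a good window, let $x_i^*$ be the sign $g$ of that window after orientation. Otherwise put $x_i^*=1$; there are at most $2Z$ such blocks. Since $\rho<1/4$, every element of $\partial x^*$ is suspect. Define

$$\Xi=\sum_{x:\ \operatorname{dist}(x,x^*)\ge k}e^{(S(x)-S(x^*))/2},$$

counting $x$ and $-x$ once. We claim that

$$\mathbb E\Xi\le Be^{-(H-C\epsilon_1)\Delta}.\tag{13}$$

*Contribution of the reads.* Condition on $\boldsymbol h$ and all previously used reads. Put $z_u=h_u\mu_u^{x^*}$ and $\mathcal S=\{i:x_i\ne x_i^*\}$. A read between $\mathcal S$ and its complement multiplies the summand of $\Xi$ by a factor of mean $1-\psi(z_uz_v)$, where

$$\psi(z)=1-\mathbb E\sqrt{\frac{1-\theta\xi z}{1+\theta\xi z}}=1-\frac{1-\theta^2z}{\sqrt{1-\theta^2z^2}} .$$

Other reads contribute a factor of one. The function $\psi$ is bounded and Lipschitz. Since $\mathbb E[h_o\mid M]=M$, we have $\iint\psi(zz')\,d\nu(z)\,d\nu(z')=H$. So the average of $\psi(z_uz_v)$ over two blocks taken from good windows is at least $H-C\epsilon_1$.

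Blocks at distance $j$ are joined by $a_j=L^2J'((j+1)L)$ reads on average. This sequence is nonincreasing, vanishes for $j\ge k$, and has sum at most $L\tau$.

A set of $N\ge j$ integers contains at most $jN-j(j+1)/2$ pairs at distance at most $j$, with equality for an interval. Both $\mathcal S$ and its complement have at least $k$ elements. Hence, for $j\le k$, at least $j(j+1)/2$ pairs at distance at most $j$ join them. Summation by parts shows that the mean number of reads joining them is at least $\sum_jja_j$.

A type $R$ of unit intensity contributes at least $(R-2L)^2/2$ to this sum, and $R(R+1)/2$ to $\Delta$. So $\sum_jja_j\ge(1-5\epsilon_1)\Delta$. The blocks taken from bad windows meet at most $4ZL\tau$ reads on average. By the Poisson product formula, the conditional mean of the product of all read factors is at most

$$\exp\big(-(H-C\epsilon_1)\Delta+CL\tau Z\big).\tag{14}$$

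*Contribution of the penalties.* Put

$$U_i=e^{-\tilde\pi_i/2}+e^{\tilde\pi_i/2}\mathbf 1_{\{i\text{ suspect}\}}.$$

By (12), $\mathbb EU_i\le4b$. The variable $U_i$ depends only on blocks $i-1,\dots,i+3$, so these variables are independent over a separated set.

Start with a separated set attaining $\operatorname{pen}(x^*)$. Extend it to a maximal separated subset $V$ of the union of $\partial x$ and the suspect indices. The set $V$ is nonempty, since $x\ne\pm x^*$. The added indices that lie in $\partial x$ have total confidence at most $\operatorname{pen}(x)$. All other indices of $V$ are suspect. Thus

$$e^{(\operatorname{pen}(x^*)-\operatorname{pen}(x))/2}\le\prod_{i\in V}U_i .$$

By maximality, all suspect indices and all of $\partial x$ lie within distance $4$ of $V$. So $Z\le9|V|$, and at most $2^{9|V|}$ choices of $x$ give the same $V$. Together with (14), this yields

$$\mathbb E\Xi\le e^{-(H-C\epsilon_1)\Delta}\Big[\big(1+2^{11}be^{9CL\tau}\big)^{2K}-1\Big].$$

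This proves (13), provided the constant in the definition of $B$ is large enough.

*Verification of (12).* If $\operatorname{dist}(x,\hat x)\ge2k$, then $x$ or $\hat x$ is at distance at least $k$ from $x^*$. Since $S(\hat x)\ge S(x^*)$, it follows that

$$e^{-\pi'/2}\le\Xi+B^{k/10}.$$

If $\operatorname{dist}(\hat x,x^*)<2k$ and $Z\le k$, the new window is good. If $\operatorname{dist}(\hat x,x^*)\ge2k$, then $\pi'\le S(\hat x)-S(x^*)$, so $e^{\pi'/2}\le\Xi$.

If $Z>k$, some residue class modulo $5$ contains more than $k/5$ suspect indices. This has probability at most $5(4Kb)^{k/5}\le5B^{k/5}$, while always $e^{\pi'/2}\le B^{-k/10}$. Both inequalities in (12) now follow from (13). ∎

Given an $(L,\epsilon_1,b)$-scheme with $L\le\epsilon_1n$, we obtain a full estimate as follows. Orient all windows by their overlaps, as in step 1. Draw $\hat h_u\in\{\pm1\}$ with mean $\phi(\sigma_I^\circ\mu_u)$, where $\phi(z)$ is $z/\sqrt{\epsilon_1}$ truncated to $[-1,1]$. Guess the leftover sites at the ends.

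All windows are good with probability at least $1-nb/L$. The function $\phi$ is odd and $\epsilon_1^{-1/2}$-Lipschitz, and $\int\phi\,d\nu=\mathbb EM\phi(M)\ge\mathbb E|M|-\sqrt{\epsilon_1}$. Lemma 7 therefore gives

$$D_n\le D^*+C\sqrt{\epsilon_1}+nb/L.\tag{15}$$

#### 3) Choice of scales

*Proof of Theorem 4.* Fix $\epsilon_1$ with $C\sqrt{\epsilon_1}\le\epsilon/2$ and $\gamma_1:=H-C\epsilon_1>\gamma$. Choose $0<c\le\min(1,\kappa/4)$ with $\gamma_1\ge(1+2c)\gamma$. Let $\eta$ be the reciprocal of an integer, much smaller than $c$. Finally, take $\delta$ sufficiently small in terms of all these constants. This also makes $r$ large.

Write $Y(X)=r+\ln X$. Let $F(X)$ be the contribution of the types at most $X$ to $\sum_ssJ_1(s)$. The types above $X$ have total intensity at most $2\Lambda_1(X)/X$, because $\min(s,X)\ge sX/R$ for $s\le R$ and $R>X$. Hence

$$\Lambda_1(L)\le F(X)+2L\Lambda_1(X)/X .$$

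Apply (4) with $L=Xe^{-\delta Y(X)}$. For $1\le X\le n$ we obtain

$$\gamma F(X)\ge\ln X-4\delta Y(X).\tag{16}$$

If this $L$ is below $1$, then (16) is trivial.

Put $X_0=L_0/\epsilon_1$, and define $X_j$ by $Y(X_j)=Y_j:=(1+\eta)^jY(X_0)$. For $j\ge1$, split $(X_j,X_{j+1}]$ into $1/\eta$ intervals, each with endpoint ratio $e^{\eta^2Y_j}$. Let $(R_j,R_j']$ be the one contributing least to $F$, and discard its types. Put $R_0'=X_0$.

Choose $L_j$ to be a multiple of $L_{j-1}$ between $\frac12\sqrt{R_jR_j'}$ and $\sqrt{R_jR_j'}$. Step $j$ applies Lemma 8 to the types in $(R_{j-1}',R_j]$, with

$$K_j=L_j/L_{j-1},\qquad k_j=\lceil R_j/L_{j-1}\rceil .$$

We perform step $j$ as long as $X_{j+1}\le\epsilon_1n$. These choices have the following consequences.

- All types used in step $j$ lie in $[L_{j-1}/\epsilon_1,\ k_jL_{j-1}]$.
- We have $k_j/K_j\le4e^{-\eta^2Y_j/2}$, so $\sum_j4k_j/K_j\le\epsilon_1$.
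- We have $\Delta_j\le e^{\delta Y_{j+1}}$ by (4), and $k_j\ge e^{\eta^2Y_{j-1}/2}$.
- For $j\ge2$, $L_{j-1}\tau_j\le2\Delta_jL_{j-1}/R_{j-1}'\le1$. For the first step, $L_0\tau_1\le A\delta r$.

Since $k_j$ is much larger than $\Delta_j+1$, Lemma 8 gives $b_j\le2B_je^{-\gamma_1\Delta_j}$ whenever $B_j\le1/e$. If this condition holds in steps $1,\dots,j$, then

$$\ln(1/b_j)\ge\kappa r/3-CA\delta r-Cj-\ln L_j+\gamma_1\sum_{i\le j}\Delta_i .$$

Here $\sum_{i\le j}\Delta_i\ge(1-\eta)F(X_j)-\delta X_0$. Also $\ln L_j\le\ln X_j+\eta Y_j$ and $Cj\le\eta Y_j$. Using (16) and $\gamma_1(1-\eta)\ge(1+c)\gamma$, we obtain

$$\ln(1/b_j)\ge cr+c\ln X_j-3\eta Y_j\ge cY_j/2.\tag{17}$$

The last bound also holds for $j=0$. Since $\ln K_{j+1}\le4\eta Y_j$, it implies $B_{j+1}\le1/e$. So (17) holds at every step, by induction.

Let $j$ be the last step performed, or $0$ if there is none. Then $L_j\le\epsilon_1n<X_{j+2}$, so $n/L_j\le e^{4\eta Y_j}$. By (17), $nb_j/L_j\le\epsilon/2$. The theorem follows from (15). ∎

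*Proof of Theorem 2, part 3.* In (3), take $r=\lceil(\ln n)^{1/2}\rceil$. Let $J_1$ have the single type $R=\lceil(\ln n)^{5/4}\rceil$, with $\sum_ssJ_1(s)=\Gamma\ln n$. Then $\sum_sJ_1(s)\to0$. So the libraries are spread out and have mostly short inserts, their coverage tends to $d$, and $\Lambda_n(n)\sim\Gamma\ln n$.

Choose $\epsilon_1$ small enough that $(H-C\epsilon_1)\Gamma>1$. Apply Lemma 8 once, with $k=\lceil R/L_0\rceil$ and $K=\lceil(\ln n)^{7/8}\rceil$. Then $k/K\to0$ and $B\le e^{-\kappa r/4}$, so

$$b'\le n^{-(H-C\epsilon_1)\Gamma}+e^{-\Omega(R)}=o(1/n).$$

Since $\epsilon_1$ can be arbitrarily small, (15) and part 1 give $D_n\to D^*$. Each cell takes expected time $e^{O(r)}$, and each window takes expected time $e^{O(K)}$ by exhaustive search. Both are $n^{o(1)}$. ∎

**Remark 9.** Theorems 3 and 4 also determine how far a given library can phase. In (3), let $J_1$ have a single type $R$ and physical coverage $\Delta$, where $r\to\infty$, $r\ll\Delta\ll R$ and $\ln R=o(r)$. Fix $\epsilon>0$. Then $D_n\to D^*$ for $R\le n\le e^{(H-\epsilon)\Delta}$, and $D_n\to1/2$ for $n\ge e^{(H+\epsilon)\Delta}$.

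**Remark 10.** The library need not depend on $n$. Take $J_1(s)=\Gamma/(s+r)^2$ with $r$ large and fixed, so that $\Lambda(n)\sim\Gamma\ln n$. If $\Gamma H>1$ and $r\ge r_0(\epsilon)$, Theorem 4 gives $\limsup D_n\le D^*+\epsilon$. If $\Gamma H<1$, Theorem 3 gives $D_n\to1/2$.

## IV. Libraries with Many Long Inserts

If a positive fraction of the inserts have size of order $\ln n$, the balls used in Lemma 5 overlap. In this case we obtain a weaker constant. Put $\beta=\operatorname{artanh}\theta$ and

$$H^\sharp=\min\Big\{1-\sqrt{1-\theta^2},\ \ \big(\beta\theta-\theta^2/2\big)q^2+\beta\theta^2\Big\}.$$

**Theorem 11.** *Let $J_n$ be any spread-out sequence with coverage tending to $d$. If $\limsup\Lambda_n(n)/\ln n<1/H^\sharp$, then $D_n\to1/2$. Moreover, $H^\sharp/H\to1$ as $d\to\infty$ with $p$ fixed, and as $p\to1/2$ with $d\theta^2>1$ fixed.*

*Proof.* We have $H\le1-\sqrt{1-\theta^2}$ and $H\le\theta^2q^2/2+\theta^4/2$, so $H\le H^\sharp$. The two limits follow from $q\ge1-1/(d\theta^2)$ and $H\ge\theta^2q^2/2$.

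Apart from ensuring $\lambda\to\infty$, the proof of Theorem 3 used $r_n$ only through Lemma 5. So it suffices to show, for every $\gamma_1>H^\sharp$ and with $\epsilon$ small enough in Lemma 1, that

$$\mathbb E\min(1,\mathcal L_t)\ge\exp(-\gamma_1\Lambda_{\rm near}-C).$$

For the first term of $H^\sharp$, reveal all labels. Then (7) holds for every set of crossing reads, with $b_e=\sqrt{1-\theta^2}$. The Poisson product formula gives the bound.

For the second term, condition on the near graph, the non-crossing measurements, and the labels outside $V_t$. Their law is unchanged by a switch. Order the $N$ crossing reads, and put $X_e=h_uh_v$ for $e=uv$. The vector $y$ of crossing measurements has density $e^{f(y)}$ with respect to the uniform law, where

$$f(y)=\ln\mathbb Ee^{\beta\sum_ey_eX_e}-N\ln\cosh\beta .$$

After the switch, its density is $e^{f(-y)}$. The function $f$ has bounded differences. For uniform $y'$, the Jensen and Efron–Stein inequalities give

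$$\mathbb E\min\big(e^{f(y')},e^{f(-y')}\big)\ge\exp\big(\mathbb Ef(y')-C\sqrt N\big).\tag{18}$$

We construct $y'$ from the true vector $y$ by a sequential coupling, as in Marton [20]. Let $a_e$ be the conditional mean of $X_e$ given the earlier coordinates of $y$. If $y_ea_e>0$, flip $y_e$ with probability $\theta|a_e|/(1+\theta|a_e|)$; otherwise keep it. The resulting vector $y'$ is uniform.

The function $f$ is convex on $\mathbb R^N$, with gradient $\beta\,\mathbb E[X\mid y]$ at $y$. Therefore

$$\mathbb Ef(y')\ge\mathbb Ef(y)-\beta\sum_e\mathbb E\big[X_e(y_e-y_e')\big].$$

The chain rule for relative entropy and Pinsker's inequality give $\mathbb Ef(y)\ge\frac{\theta^2}2\sum_e\mathbb Ea_e^2$. Direct calculation gives

$$\mathbb E\big[X_e(y_e-y_e')\big]=\mathbb E\,\frac{\theta|a_e|(|a_e|+\theta)}{1+\theta|a_e|}\le\theta\,\mathbb Ea_e^2+\theta^2 .$$

Now take the balls of $u$ and $v$ in the near graph with $e$ removed. They lie in $V_t$. When they are disjoint, $a_e$ is a conditional expectation of $m_um_v$. By the Mecke formula for Poisson processes and Lemma 1, the unconditional mean of $\sum_ea_e^2$ is at most $(q^2+2\epsilon)\Lambda_{\rm near}$. Averaging (18) with Jensen's inequality, and using $\mathbb EN=\Lambda_{\rm near}$, completes the proof. ∎

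## V. Conclusion

We have determined the physical coverage needed to phase a whole chromosome from a linear number of noisy reads, among spread-out libraries with mostly short inserts. The coverage $d$ fixes the attainable error rate $D^*$. The physical coverage decides whether this rate can be reached along the whole chromosome, with a sharp threshold at $(\ln n)/H$. A vanishing fraction of long reads is enough to meet the threshold.

Two cases remain open. When a positive fraction of the inserts have size of order $\ln n$, Theorem 11 gives only the lower bound $(\ln n)/H^\sharp$, and we do not know whether such libraries can improve on $(\ln n)/H$. Libraries concentrated on a few insert sizes create short cycles in the read graph, and our comparison with the tree does not apply to them.

## Appendix: Proof of Lemma 7

We try all labelings of a sparse set of seed sites, run belief propagation for each, and select one result using reserved reads. Fix $\zeta>0$, small in terms of $\epsilon_1$ and $q$. Inner products and squared norms on a cell are divided by $r'$.

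*Reserved reads.* Reserve each short read independently with probability $\eta_0$. The others are *training* reads, with coverage $\bar d=(1-\eta_0)d$. Bars denote tree quantities at coverage $\bar d$. Choose $\eta_0>0$ so that $\bar d\theta^2>1$ and $\bar\nu$ is within $\zeta/4$ of $\nu$.

Choose $\ell$ with $\mathbb E(\bar M_\ell-\bar M)^2\le\zeta^2/100$. Choose $d_0$ so that the root of the tree is irregular with probability at most $\zeta/100$. Define $m_u$ in the training graph with these parameters.

*Candidates.* The seeds are the multiples of a large integer $1/\alpha$. As $r\to\infty$, the training neighbourhood of a site converges to the Poisson$(\bar d)$ tree, with each non-root vertex a seed independently with probability $\alpha$.

Let $j=\lceil\ln(1/\alpha)/\ln(\bar d\theta^2)\rceil$. By (2), the labels of the seeds $j$ levels below a vertex give a guess of its label whose bias is bounded below, independently of $\alpha$. Apply the theorem of Yu and Polyanskiy to these guesses. It gives $\ell_1\ge\ell$, independent of $\alpha$, such that the posterior mean of the root given the seed labels at depth $\ell'=\ell_1+j$ has second moment at least $\bar q-\zeta/4$. This posterior mean is a conditional expectation of $\bar M_\ell$. So its mean squared distance from $\bar M_\ell$ is at most $\zeta/4+\zeta^2/100$.

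For each labeling of the seeds within $\ell'r$ of the cell $I$, define a *candidate* $\mu\in[-1,1]^I$. Its entry $\mu_u$ is the posterior mean of $h_u$ given the training ball of radius $\ell'$ and the proposed labels of the seeds at depth $\ell'$. We put $\mu_u=0$ if $u$ is irregular at this radius, using a degree bound for which the limiting probability of this is at most $\zeta/100$.

There are at most $2^{\alpha(2\ell'+1)r+1}$ candidates. Note that $\alpha\ell'\to0$ as $\alpha\to0$. Let $m^*$ be the candidate that uses the true seed labels.

*Selection.* For candidates $\mu$ on $I$ and $\mu'$ on $I'\in\{I,I^+\}$, define

$$\Psi(\mu,\mu')=\frac{2r}{\theta\eta_0d\,r'^2}\ \sum_{u\in I,\ v\in I'}\ \sum_{\text{reserved }e=uv}y_e\mu_u\mu'_v .$$

Output a candidate $\mu^I$ minimizing $\|\mu\|^2-2\sqrt{\max(\Psi(\mu,\mu),0)}$. Put

$$\hat g_I=\operatorname{sign}\Psi(\mu^I,\mu^{I^+}),\qquad g_I=\operatorname{sign}\langle\mu^I,h\rangle ,$$

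with $\operatorname{sign}0=1$. The cell $I$ is defective unless all of the following hold.

- (a) $|\Psi(\mu,\mu')-\langle\mu,h\rangle\langle\mu',h\rangle|\le\zeta$ for all such pairs of candidates.
- (b) $|\langle\mu,h-m\rangle|\le\zeta$ for all candidates on $I$.
- (c) $\|m^*-m\|^2\le\zeta$, and the empirical law of $(h_um_u)_{u\in I}$ is within $\zeta$ of $\nu$.

The running time and property 1 are clear for large $A$.

*Probability of a defect.* Given $\boldsymbol h$ and the training reads, $\Psi(\mu,\mu')$ is a compound Poisson sum. Its intensity is $O(r)$, its jumps are $O(1/r)$, and its mean is $\langle\mu,h\rangle\langle\mu',h\rangle+O(1/r)$. So one pair violates (a) with probability at most $e^{-c_1r}$.

Given the training reads, the candidates are fixed. By Lemma 1(a), the cell splits into $\chi$ classes, each consisting of sites with disjoint balls. Apply Hoeffding's inequality to each class, conditionally on the labels outside its interiors. This shows that one candidate violates (b) with probability at most $e^{-c_2r}$.

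Neither $c_1$ nor $c_2$ depends on $\alpha$. We can therefore fix $\alpha$ so small that union bounds over the candidates give (a) and (b) with probability $1-e^{-\Omega(r)}$.

For large $r$, local convergence gives $\mathbb E(m_u^*-m_u)^2\le\zeta/2$. It also shows that the law of $h_um_u$ is within $\zeta/2$ of $\nu$. Because of the degree bounds, adding or deleting one read changes $h_um_u$ and $h_um_u^*$ at only a bounded number of sites. The number of relevant reads is Poisson with mean $O(r)$.

The Poisson tail bound, followed by McDiarmid's inequality given this number, shows that the cell average of any bounded function of these two variables concentrates at rate $e^{-\Omega(r)}$. Apply this to their squared difference and to a finite net of $1$-Lipschitz test functions. This gives (c) with probability $1-e^{-\Omega(r)}$, and proves property 2.

*Accuracy.* Suppose $I$ is not defective. By (a) and the choice of $\mu^I$,

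$$\|\mu^I\|^2-2\langle g_I\mu^I,h\rangle\le\|m^*\|^2-2\langle m^*,h\rangle+4\sqrt\zeta .$$

Use (b) to replace $h$ by $m$ on both sides, and add $\|m\|^2$. With (c), this gives

$$\|g_I\mu^I-m\|^2\le\|m^*-m\|^2+4\zeta+4\sqrt\zeta\le9\sqrt\zeta .$$

So the empirical law of $(g_Ih_u\mu^I_u)_{u\in I}$ is within $\zeta+3\zeta^{1/4}\le\min(\epsilon_1,q/2)$ of $\nu$. This is property 3.

The mean of $\nu$ is $q$, so $g_I\langle\mu^I,h\rangle\ge q/2$. If $I^+$ is also not defective, then (a) and $\zeta<q^2/4$ give $\hat g_I=g_Ig_{I^+}$. This is property 4. ∎

## References

[1] H. Si, H. Vikalo, and S. Vishwanath, "Haplotype assembly: An information theoretic view," arXiv:1404.0097, 2014.

[2] E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer, "Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery," *IEEE Trans. Netw. Sci. Eng.*, vol. 1, 2014.

[3] G. M. Kamath, E. Şaşoğlu, and D. Tse, "Optimal haplotype assembly from high-throughput mate-pair reads," arXiv:1502.01975, 2015.

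[4] Y. Chen, G. Kamath, C. Suh, and D. Tse, "Community recovery in graphs with locality," arXiv:1602.03828, 2016.

[5] Y. Chen, C. Suh, and A. J. Goldsmith, "Information recovery from pairwise measurements," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] C. Lo, A. Bashir, V. Bansal, and V. Bafna, "Strobe sequence design for haplotype assembly," *BMC Bioinformatics*, vol. 12, Suppl. 1, 2011.

[7] S. Selvaraj, J. R. Dixon, V. Bansal, and B. Ren, "Whole-genome haplotype reconstruction using proximity-ligation and shotgun sequencing," *Nature Biotechnology*, vol. 31, 2013.

[8] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, vol. 10, 2000.

[9] E. Mossel, J. Neeman, and A. Sly, "Belief propagation, robust reconstruction and optimal recovery of block models," *Ann. Appl. Probab.*, vol. 26, 2016.

[10] Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations," arXiv:2211.15242, 2022.

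[11] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, "Group synchronization on grids," *Math. Stat. Learn.*, vol. 1, 2018.

[12] E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs," *Ann. Appl. Probab.*, vol. 30, 2020.

[13] Y. Polyanskiy and Y. Wu, "Application of the information-percolation method to reconstruction problems on graphs," *Math. Stat. Learn.*, vol. 2, 2019.

[14] C. M. Newman and L. S. Schulman, "One dimensional $1/|j-i|^s$ percolation models: The existence of a transition for $s\le2$," *Commun. Math. Phys.*, vol. 104, 1986.

[15] M. Aizenman and C. M. Newman, "Discontinuity of the percolation density in one dimensional $1/|x-y|^2$ percolation models," *Commun. Math. Phys.*, vol. 107, 1986.

[16] J. Z. Imbrie and C. M. Newman, "An intermediate phase with slow decay of correlations in one dimensional $1/|x-y|^2$ percolation, Ising and Potts models," *Commun. Math. Phys.*, vol. 118, 1988.

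[17] H. Duminil-Copin, C. Garban, and V. Tassion, "Long-range models in 1D revisited," arXiv:2011.04642, 2020.

[18] M. Okuyama and M. Ohzeki, "Existence of a phase transition in the one-dimensional Ising spin glass model with long-range interactions on the Nishimori line," preprint, 2026.

[19] R. Hardy and S. C. Harris, "A spine approach to branching diffusions with applications to $L^p$-convergence of martingales," in *Séminaire de Probabilités XLII*, Springer, 2009.

[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
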